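\documentclass[a4paper,twoside]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On the analytic or smooth character of small ball probabilities in $L^p$\\[1ex]
Sur le caract\`ere analytique ou r\'egulier des probabilit\'es de petites boules dans $L^p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf R\'esum\'e}\\
Pour $0<p<\infty$, la fonction de r\'epartition de la norme $L^p$ de tout processus gaussien centr\'e \`a valeurs dans $L^p$ se prolonge holomorphiquement au secteur $|\arg h|<\pi/4$, qui est optimal. La probabilit\'e d'une boule est aussi analytique en son rayon $h>0$ pour presque tout centre. Pour $1\le p<\infty$, la fonction de r\'epartition de la norme est $C^\infty$ sur $\R$ si et seulement si le processus est de dimension infinie. Pour $1<p<\infty$, la r\'egularit\'e $C^\infty$ vaut en tout centre pour les s\'eries de fonctions lin\'eairement ind\'ependantes \`a coefficients ind\'ependants, d\`es que les exposants de H\"older dans $L^1$ de leurs densit\'es ont une somme infinie.

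\medskip
\noindent{\bf Abstract}\\
For $0<p<\infty$, the distribution function of the $L^p$ norm of any centred Gaussian process with values in $L^p$ extends holomorphically to the sector $|\arg h|<\pi/4$, and this sector is optimal. The probability of a ball is also analytic in the radius $h>0$ for almost every centre. For $1\le p<\infty$, the distribution function of the norm is $C^\infty$ on the whole line if and only if the process is infinite-dimensional. For $1<p<\infty$, $C^\infty$ regularity holds at every centre for series of linearly independent functions with independent coefficients, provided that the $L^1$ H\"older exponents of their densities have an infinite sum. This condition is sharp.

\section{The results}

Let $(T,\mu)$ be a $\sigma$-finite measure space and let $X$ be a functional variable with values in a separable subspace of $L^p=L^p(T,\mu)$. For $x\in L^p$ put
$$
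\varphi_x(h)=\PP(\|X-x\|_p\le h),\qquad h\in\R .
$$
Nonparametric functional statistics (cf.\ \cite{FV}) relies on assumptions about this function, such as
$$
\inf_{0<h\le 1}\ \frac1{\varphi_x(h)}\int_0^1\varphi_x(ht)\,dt>0. \leqno (H_x)
$$
Aza\"{\i}s and Fort \cite{AF} showed that $(H_x)$ forces a polynomial lower bound on $\varphi_x$, and finite dimension when it holds locally uniformly. They then ruled out $(H_0)$ for orthogonal series in $L^2$ whose coefficients are independent with absolutely continuous densities. For this they proved that $\|X\|_2^2$ has a $C^\infty$ density on $\R$, which must be flat at zero. Their argument uses the fact that $\|X\|_2^2$ is a sum of independent terms, and for $p>2$ only the upper bound on $\varphi_0$ carries over.

We study here the regularity of $\varphi_x$ for general $p$. The convolution structure is lost. Moreover, unless $p$ is an even integer, $\|\cdot\|_p^p$ has only finitely many derivatives, and it is not even $C^1$ when $p\le1$. We show that the law of the norm is nevertheless very regular.

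By a \emph{centred Gaussian process in $L^p$} we mean
\begin{equation}\label{gauss}
X(t)=\sum_{n\ge1}G_na_n(t),\qquad \int_T|a(t)|^p\,d\mu(t)<\infty ,
\end{equation}
where the $G_n$ are independent standard normal variables, the $a_n$ are measurable, and $|a(t)|$ is the $\ell^2$ norm of $a(t)=(a_n(t))_n$. For $p\ge1$ every centred Gaussian Radon measure on $L^p$ is the law of such a series, see \cite{Bo}. The Cameron--Martin space consists of the functions $\la a(\cdot),u\ra$, $u\in\ell^2$. The process is \emph{infinite-dimensional} if the span of the $a_n$ in $L^p$ is. No regularity of the paths and no non-degeneracy is assumed.

\begin{thm}\label{t1}
Let $0<p<\infty$ and let $X$ be a centred Gaussian process in $L^p$.
\begin{itemize}
\item[(i)] If $x$ is in the Cameron--Martin space, in particular if $x=0$, then $\varphi_x$ extends from $(0,\infty)$ to a holomorphic function on the sector $|\arg h|<\pi/4$.
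\item[(ii)] For almost every $x$ with respect to the law of $X$, $\varphi_x$ extends from $(0,\infty)$ to a holomorphic function on the sector $|\arg h|<\pi/6$.
\end{itemize}
\end{thm}

At such a centre, the probabilities of arbitrarily small balls therefore determine those of all balls. The angle $\pi/4$ is optimal for every $p$ (Remark~\ref{r1}).

The second result extends the smoothness statement of \cite{AF} to every $p\in(1,\infty)$, to every centre, and to non-orthogonal series.

\begin{thm}\label{t2}
Let $1<p<\infty$ and let $X$ take its values in $L^p$. Suppose that
\begin{itemize}
\item $(e_n,n\ge1)$ are linearly independent elements of $L^p$;
\item $(Z_n,n\ge1)$ are independent real variables and, for every $N$, the remainder $X-\sum_{n\le N}Z_ne_n$ is independent of $(Z_1,\dots,Z_N)$, as happens when $X=\sum_nZ_ne_n$;
\item $Z_n$ has a density $f_n$ such that, for some $s_n\in(0,1]$ and $C_n<\infty$,
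\begin{equation}\label{besov}
\int_\R|f_n(z+\delta)-f_n(z)|\,dz\le C_n|\delta|^{s_n},\qquad\delta\in\R .
\end{equation}
\end{itemize}
If $\sum_ns_n=\infty$, then $\varphi_x$ is $C^\infty$ on $\R$ for every $x\in L^p$.
\end{thm}

Densities of bounded variation satisfy (\ref{besov}) with $s_n=1$, and every gamma or beta density satisfies it with some $s_n>0$. For every summable sequence $(s_n)$ the conclusion can fail (Remark~\ref{r2}). Theorem~\ref{t2} is also false for $p=1$ (Remark~\ref{r3}), but its centred Gaussian case remains true there.

\begin{thm}\label{t3}
Let $1\le p<\infty$ and let $X$ be a centred Gaussian process in $L^p$. The following are equivalent: $X$ is infinite-dimensional; $\varphi_0$ is $C^\infty$ on $\R$; $(H_0)$ fails.
\end{thm}

Since $\mu$ is arbitrary, these results cover $\ell^p$ and the norms that embed isometrically in an $L^p$ space, such as the Sobolev norms $(\sum_{|\alpha|\le k}\|\partial^\alpha x\|_p^p)^{1/p}$. We do not settle smoothness at $h=0$ for $p<1$, nor the best angle in Theorem~\ref{t1}(ii).

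Let us recall what was known. The norm of a non-zero centred Gaussian vector in a separable Banach space has a density of locally bounded variation on $(0,\infty)$, which is bounded away from the origin (Tsirelson \cite{Ts}). Rhee and Talagrand \cite{RT} proved that this density is bounded when the modulus of convexity is of power type, hence in $L^p$ for $1<p<\infty$. They also showed that it can be unbounded for an equivalent norm on Hilbert space. Embedding their example isometrically in $C[0,1]$ shows that Theorem~\ref{t3} is false for $p=\infty$. Higher derivatives are usually obtained by stratification or by Malliavin calculus, at the price of derivatives of the functional, see \cite{Bo,DLS}. Some particular laws are explicit, notably Brownian areas \cite{Ja}. For the supremum of a process with smooth paths, see \cite{AW}. To our knowledge, even $C^\infty$ regularity on $(0,\infty)$ was not known for general Gaussian processes when $p$ is not an even integer.

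The three proofs share one idea. The functional $\|x\|_p^p$ is an average of terms $|x(t)|^p$, each of which depends on a single linear form. Whenever a computation brings down one of these terms, we condition on $x(t)$ and continue in the remaining directions, along which the term is constant. The tools themselves are classical: complex scaling (cf.\ \cite{Si}), Duhamel's formula and non-stationary phase. The divergence theorem on polyhedral cells, used in Section~\ref{s4}, also serves in \cite{FKLZ} for Gaussian integrals over polytopes.

In the sequel $\Pi_E$ is the orthogonal projection on a subspace $E$.

\section{Gaussian processes}

We prove Theorem~\ref{t1}. In dimension $N$, analyticity follows from giving the Gaussian measure a complex variance, but the total variation of the resulting measure is exponential in $N$. The point is to obtain a bound that does not depend on $N$.

Let $a:T\to\R^N$ satisfy $\int|a|^pd\mu<\infty$. For $y\in\R^N$ and a subspace $E\subset\R^N$ set
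$$
g(y)=\int_T|\la a(t),y\ra|^p\,d\mu(t),\qquad b(E)=\int_T\dist(a(t),E)^p\,d\mu(t).
$$
Let $G$ be standard normal in $\R^N$. The centre of the ball is described by a vector $U$, and we treat two cases together:
\begin{itemize}
\item[(i)] $U$ is deterministic, $|U|\le R$, and $\theta_*=\pi/4$;
\item[(ii)] $U$ is an independent copy of $G$, and $\theta_*=\pi/6$.
\end{itemize}
We write $\EE_U$ for the expectation over $U$. For $|\arg\zeta|<\pi/4$ define a complex measure on $E$ by
$$
\gamma_E^\zeta(dy)=\Big(\frac\zeta{\sqrt{2\pi}}\Big)^{\dim E}
\exp\Big(-\frac12|\Pi_EU|^2-\zeta\la U,y\ra-\frac{\zeta^2}2|y|^2\Big)dy .
$$
For $\zeta>0$ this is the law of $\Pi_E(G-U)/\zeta$ given $U$. By analytic continuation its total mass is $1$ for all $\zeta$. It depends on $U$ only through $\Pi_EU$, and $\gamma^\zeta_{E\oplus E'}=\gamma^\zeta_E\otimes\gamma^\zeta_{E'}$ when $E\perp E'$. We put
$$
M(\lambda,\zeta)=\int_{\R^N}e^{-\lambda g(y)}\,\gamma^\zeta_{\R^N}(dy),\qquad\re\lambda>0 .
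$$

\begin{prop}\label{p1}
Let $0<\theta<\theta_*$ and $0<c<1$. There are constants $\kappa\ge1$ and $K$, depending only on $p,\theta,c$ (and on $R$ in case (i)), such that
$$
\EE_U|M(\lambda,e^{i\nu})|\le\kappa^{\dim E_0}\exp\big(K|\lambda|\,b(E_0)\big)
$$
for every subspace $E_0$, whenever $|\nu|\le\theta$ and $\re\lambda\ge c|\lambda|>0$.
\end{prop}

\begin{proof}
Let $\zeta=e^{i\nu}$. For a unit vector $e$, the density of $\gamma^\zeta_{\R e}$ at the point $ve$ has modulus at most
$$
\exp\Big(-\frac12\la U,e\ra^2-v\la U,e\ra\cos\nu-\frac{v^2}2\cos2\nu\Big).
$$
In case (i) this is at most $\rho(v)=\exp(R|v|-\frac12v^2\cos2\theta)$. In case (ii) its expectation is $2^{-1/2}\exp(-\frac14v^2(3\cos^2\nu-2))$, which is at most $\rho(v)=e^{-v^2/16}$. Put $\kappa=\int\rho\ge1$. For every $\eta>0$ there is $C_\eta$ such that $\big||z+z'|^p-|z|^p\big|\le\eta|z|^p+C_\eta|z'|^p$ for all real $z,z'$. Taking $\eta=c/\kappa$ we find $K$ such that
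\begin{equation}\label{one}
\int_\R\big||z+\sigma v|^p-|z|^p\big|\,\rho(v)\,dv\le c|z|^p+K\sigma^p,\qquad z\in\R,\ \sigma\ge0 .
\end{equation}

For $E\supset E_0$, $y\in E$ and $s\ge0$ let
$$
\Phi_E(s,y)=\int_{E^\perp}e^{-s\lambda g(y+y')}\,\gamma_{E^\perp}^\zeta(dy').
$$
Set $\beta=K|\lambda|b(E_0)$. We claim that
\begin{equation}\label{claim}
\EE_U|\Phi_E(s,y)|\le e^{\beta s},
\end{equation}
and we argue by downward induction on $\dim E$. For $E=\R^N$ the left side is at most $1$. Otherwise, start from Duhamel's formula
\begin{align*}
e^{-s\lambda g(y+y')}={}&e^{-s\lambda g(y)}\\
&-\lambda\int_0^se^{-(s-r)\lambda g(y)}\big(g(y+y')-g(y)\big)e^{-r\lambda g(y+y')}\,dr .
\end{align*}
Write $\Pi_{E^\perp}a(t)=\sigma_te_t$ with $\sigma_t\ge0$ and $e_t$ a unit vector of $E^\perp$, and let $z_t=\la a(t),y\ra$. Then
$$
g(y+y')-g(y)=\int_TD_t(\la e_t,y'\ra)\,d\mu(t),\qquad D_t(v)=|z_t+\sigma_tv|^p-|z_t|^p .
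$$
We integrate Duhamel's formula against $\gamma^\zeta_{E^\perp}$. Fubini's theorem applies because this measure has Gaussian tails and $\int|a|^pd\mu<\infty$. For each $t$ we integrate first in the directions orthogonal to $E_t=E\oplus\R e_t$. Since $\gamma^\zeta_{E^\perp}$ has mass $1$, we get
\begin{align*}
\Phi_E(s,y)={}&e^{-s\lambda g(y)}-\lambda\int_0^sdr\,e^{-(s-r)\lambda g(y)}\\
&\qquad\times\int_Td\mu(t)\int_\R D_t(v)\,\Phi_{E_t}(r,y+ve_t)\,\gamma^\zeta_{\R e_t}(dv).
\end{align*}
The measure $\gamma^\zeta_{\R e_t}$ depends only on $\la U,e_t\ra$, and the function $\Phi_{E_t}$ only on $\Pi_{E_t^\perp}U$. They are therefore independent. Put $\alpha=c|\lambda|g(y)$. The induction hypothesis, (\ref{one}) and $b(E)\le b(E_0)$ give
$$
\EE_U|\Phi_E(s,y)|\le e^{-\alpha s}+\int_0^se^{-\alpha(s-r)}(\alpha+\beta)e^{\beta r}\,dr=e^{\beta s},
$$
which is (\ref{claim}).

Finally $M(\lambda,\zeta)=\int_{E_0}\Phi_{E_0}(1,y)\gamma^\zeta_{E_0}(dy)$. The function and the measure are again independent, and the expected total variation of the measure is at most $\kappa^{\dim E_0}$.
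\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
\emph{Continuation of the Laplace transform.} We stay for the moment in dimension $N$. Let $S=g(G-U)$ and $L(w)=\EE(e^{-wS}\mid U)$. The function $M$ is holomorphic for $\re\lambda>0$, $|\arg\zeta|<\pi/4$. Since $g$ is homogeneous of degree $p$,
\begin{equation}\label{ML}
M(\lambda,\zeta)=L(\lambda\zeta^{-p})
\end{equation}
for $\zeta>0$. Hence $(p\lambda\partial_\lambda+\zeta\partial_\zeta)M$ vanishes for $\zeta>0$, and so everywhere. In the variables $(\log\lambda,\log\zeta)$ the domain is convex, so $M$ depends only on $\log\lambda-p\log\zeta$. Thus (\ref{ML}) continues $L$ holomorphically to the sector $|\arg w|<\pi/2+p\pi/4$ of the Riemann surface of the logarithm.

Fix $0<\theta'<\theta<\theta_*$ and $0<\eta\le\pi/4$ with $2\eta\le p(\theta-\theta')$, and put $c=\sin\eta$. Every $w$ with $|\arg w|\le\pi/2+\eta+p\theta'$ can be written $w=\lambda e^{-ip\nu}$ with $|\nu|\le\theta$ and $|\arg\lambda|\le\pi/2-\eta$. On this sector $L$ is therefore bounded for fixed $U$ and $N$, and Proposition~\ref{p1} gives
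\begin{equation}\label{Lb}
\EE_U|L(w)|\le\kappa^{\dim E_0}\exp\big(K|w|b(E_0)\big).
\end{equation}

\emph{Inversion.} Let $\Gamma$ be the upward contour formed by the two rays $\arg w=\pm(\pi/2+\eta)$, $|w|\ge1$, and the arc of the unit circle that joins them through $1$. For $s>0$ put $f(s)=\frac1{2\pi i}\int_\Gamma e^{ws}L(w)\,dw/w$. For $z>1$, Fubini's theorem and the residue theorem to the right of $\Gamma$ yield
$$
\int_0^\infty e^{-zs}f(s)\,ds=\frac1{2\pi i}\int_\Gamma\frac{L(w)}{w(z-w)}\,dw=\frac{L(z)}z .
$$
This is also the Laplace transform of the right-continuous function $\PP(S\le s\mid U)$. As $f$ is continuous, the two functions coincide on $(0,\infty)$. Rescaling $w$ and moving the arc back to radius $1$, we obtain
\begin{equation}\label{hankel}
F(h):=\PP(S\le h^p\mid U)=\frac1{2\pi i}\int_\Gamma e^wL(wh^{-p})\frac{dw}w .
\end{equation}
On the rays $|e^w|=e^{-c|w|}$, so the right side is holomorphic for $|\arg h|<\theta'$. Since $\theta'$ is arbitrary, $F$ extends to $\Sigma=\{|\arg h|<\theta_*\}$. Moreover, let $\delta>0$ and suppose that $Kb(E_0)\le c\delta^p/2$. Then (\ref{Lb}) and (\ref{hankel}) give
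\begin{equation}\label{Fb}
\EE_U|F(h)|\le C\kappa^{\dim E_0}\qquad\text{for }|h|\ge\delta,\ |\arg h|<\theta',
\end{equation}
where $C$ depends only on $\eta$.

\emph{Passage to the limit.} Let $X$ be given by (\ref{gauss}) and let $x=\sum_nU_na_n$. In case (i), $(U_n)$ is a fixed element of $\ell^2$ of norm $R$. In case (ii), it is an independent copy of $(G_n)$, so that $x$ has the law of $X$. Let $S_N$ and $F_N$ be the above objects for the first $N$ coordinates. By dominated convergence,
$$
b_n=\int_T\Big(\sum_{k>n}a_k^2\Big)^{p/2}d\mu\longrightarrow0 .
$$
Given $\theta'$ and $\delta$, choose $n$ with $Kb_n\le c\delta^p/2$, and let $E_0$ be spanned by the first $\min(n,N)$ coordinate vectors. Then (\ref{Fb}) shows that $\sup_N\EE_U|F_N|$ is bounded on compact subsets of $\Sigma$. So there is a positive continuous weight $\varpi$ on $\Sigma$ such that, for the area measure,
$$
\sup_N\ \EE_U\int_\Sigma|F_N|\,\varpi<\infty .
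$$
Since $\EE\|\sum_{k>N}(G_k-U_k)a_k\|_p^p\le Cb_N$, we may pass to a subsequence along which $S_N\to\|X-x\|_p^p$ almost surely. Then, for almost every $(U_n)$, $F_N(h)\to\varphi_x(h)$ at every continuity point $h>0$ of $\varphi_x$. By Fatou's lemma, for almost every $(U_n)$ a further subsequence of $(F_N)$ is bounded in $L^1_{\rm loc}(\Sigma)$. It is then locally bounded, by the mean value property, and Montel's theorem provides a holomorphic limit. This limit agrees with $\varphi_x$ on a dense subset of $(0,\infty)$, hence everywhere on $(0,\infty)$ by right-continuity.
\end{proof}

\begin{rem}\label{r1}
The sector in (i) cannot be enlarged, whatever $p$. Let $B$ be the Brownian bridge and let $(\lambda_n)$ be the covariance eigenvalues of $B-\int_0^1B$ in $L^2[0,1]$. Watson's formula \cite{Wa} reads
$$
\PP\Big(\sum_n\lambda_nG_n^2\le h^2\Big)=\sum_{k\in\mathbb Z}(-1)^ke^{-2\pi^2k^2h^2}.
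$$
By Fabry's gap theorem the rays $\arg h=\pm\pi/4$ are a natural boundary of this function. Now take functions $\xi_n$ on $[0,1]$ that are independent and centred normal under Lebesgue measure, with $\|\xi_n\|_p=1$. The process (\ref{gauss}) with $a_n=\sqrt{\lambda_n}\,\xi_n$ satisfies $\|X\|_p^2=\sum_n\lambda_nG_n^2$.
\end{rem}

\section{Series with independent coefficients}

In this section $1<p<\infty$ and $q=\max(p,2)-1$. Scaling is no longer available, and we estimate characteristic functions instead. Theorem~\ref{t2} rests on the following bound. Its exponent grows linearly with the dimension, although the phase need not be $C^2$.

\begin{prop}\label{p2}
Let $e_1,\dots,e_{2m}$ be linearly independent in $L^p$ and let $\chi\in C_c^\infty(\R)$. There is a constant $C$ such that, for all $v\in L^p$, all $u\in C^m(\R^{2m})$ and all $|\tau|\ge1$, the function $g(y)=\|v+\sum_iy_ie_i\|_p^p$ satisfies
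$$
\Big|\int_{\R^{2m}}e^{i\tau g(y)}\chi(g(y))\,u(y)\,dy\Big|\le C|\tau|^{-m/(4q)}\max_{l\le m}\sup\|D^lu\| .
$$
\end{prop}

\begin{proof}
Constants depend only on $p$, $\chi$ and the $e_i$. Put $a(t)=(e_i(t))_{i\le2m}$ and $\psi(z)=|z|^p$. If $g$ takes no value in the support of $\chi$, there is nothing to prove. Otherwise we translate $y$ so that $g(0)$ is in this support. Then $\|v\|_p\le C$. Since $\|\la a,y\ra\|_p\ge c|y|$, the set $\{g\in\operatorname{supp}\chi\}$ lies in a ball $\mathcal B=\{|y|\le R\}$ with $R\le C$.

\emph{Two properties of the phase.} The function $g$ is $C^1$, with gradient $\nabla g(y)=\int\psi'(v+\la a,y\ra)\,a\,d\mu$. First,
\begin{equation}\label{mono}
\la\nabla g(y)-\nabla g(y'),y-y'\ra\ge c|y-y'|^{q+1},\qquad y,y'\in\mathcal B .
\end{equation}
Indeed, let $z=v+\la a,y\ra$ and $z'=v+\la a,y'\ra$. The product $(\psi'(z)-\psi'(z'))(z-z')$ is at least $c|z-z'|^p$ if $p\ge2$, which suffices. If $p<2$ it is at least $c(z-z')^2(|z|+|z'|)^{p-2}$, and we conclude by H\"older's inequality in the form
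$$
\|z-z'\|_p^2\le\big\||z|+|z'|\big\|_p^{2-p}\int_T(z-z')^2(|z|+|z'|)^{p-2}\,d\mu .
$$
Second, $\psi'$ is locally absolutely continuous and $\psi''\ge0$, so
\begin{equation}\label{mass}
\int_T|a|\int_{|s|\le R|a|}\psi''(v+s)\,ds\,d\mu\le2p\int_T|a|\,(|v|+R|a|)^{p-1}d\mu\le C .
\end{equation}
This integral is finite for every $R$. By Fubini's theorem, $\nabla g$ is thus locally absolutely continuous on every line. Its derivative in the direction $w$ is $\int\psi''(v+\la a,y\ra)\la a,w\ra\,a\,d\mu$, the integral being restricted to $\{\la a,w\ra\ne0\}$.

\emph{A family of integrals.} Put $\eps=|\tau|^{-1/4}$. An \emph{amplitude} is a function $A(r,y,\xi)$ on $\R\times\R^{2m}\times\R^{2m}$ that vanishes for $r\notin\operatorname{supp}\chi$. For a function of class $C^k$ we write
\begin{equation}\label{norm}
[A]_k=\max_{l\le k}\ \eps^l\sup\|D^lA\| ,
\end{equation}
with the operator norm of multilinear maps. For an affine subspace $\Lambda$, equipped with its Lebesgue measure, set
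$$
J(\Lambda,A)=\int_\Lambda e^{i\tau g(y)}A\big(g(y),y,\nabla g(y)\big)\,dy .
$$
For $0\le j\le m$ let $I_j$ be the supremum of $|J(\Lambda,A)|$ over all $\Lambda$ of codimension at most $j$ and all amplitudes with $[A]_{m-j}\le1$. The integrand is supported in $\mathcal B$, so $I_j\le C$. We shall prove
\begin{equation}\label{rec}
I_j\le C\eps^{m/q}+\frac C{|\tau|\eps^2}\,I_{j+1},\qquad0\le j<m .
\end{equation}
This gives $I_0\le C(|\tau|^{-m/(4q)}+|\tau|^{-m/2})$, and the proposition follows by taking $A=\chi(r)u(y)$.

\emph{Proof of (\ref{rec}).} Take $\Lambda$ and $A$ as in the definition of $I_j$, and let $W$ be the direction of $\Lambda$. Fix a smooth $\omega_0:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
\begin{equation}\label{field}
\omega(\xi)=\omega_0\big(|\Pi_W\xi|/\eps\big),\qquad B=\omega A\,\frac{\Pi_W\xi}{|\Pi_W\xi|^2}.
\end{equation}
By scaling and Leibniz's rule, $[B]_{m-j}\le C/\eps$.

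By (\ref{mono}), the set of $y\in\Lambda\cap\mathcal B$ with $|\Pi_W\nabla g(y)|\le2\eps$ has diameter at most $C\eps^{1/q}$. Since $\dim\Lambda\ge m$, we obtain $|J(\Lambda,(1-\omega)A)|\le C\eps^{m/q}$.

Next, $B$ takes its values in $W$ and $\la B,\xi\ra=\omega A$. Integrating by parts along an orthonormal basis of $W$, we get
$$
J(\Lambda,\omega A)=\frac i\tau\int_\Lambda e^{i\tau g}\operatorname{div}_W\big(B(g,y,\nabla g)\big)\,dy .
$$
The derivatives that fall on the first two arguments of $B$ produce the amplitude $A_0=\omega\,\partial_rA+\operatorname{div}_{W,y}B$, and $[A_0]_{m-j-1}\le C\eps^{-2}$. Their contribution to the integral is at most $C\eps^{-2}I_{j+1}$. The derivatives that fall on the third argument produce
$$
\int_{\{\sigma_t>0\}}\psi''\big(v(t)+\la a(t),y\ra\big)\,|a(t)|\,\sigma_t\,A_t(g,y,\nabla g)\,d\mu(t),
$$
where
$$
\sigma_t=|\Pi_Wa(t)|,\qquad A_t=\Big\la D_\xi B\,\frac{a(t)}{|a(t)|},\frac{\Pi_Wa(t)}{\sigma_t}\Big\ra,\qquad[A_t]_{m-j-1}\le C\eps^{-2}.
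$$
For fixed $t$, cut $\Lambda$ into the slices $\Lambda_{t,s}=\{y\in\Lambda:\la a(t),y\ra=s\}$. The singular factor $\psi''$ is constant on each slice, and the Jacobian $1/\sigma_t$ cancels $\sigma_t$. The contribution of the third argument is therefore
$$
\int_{\{\sigma_t>0\}}|a(t)|\int_{|s|\le R|a(t)|}\psi''(v(t)+s)\,J(\Lambda_{t,s},A_t)\,ds\,d\mu(t).
$$
The slices have codimension at most $j+1$. By (\ref{mass}), which also justifies the changes in the order of integration, this expression has modulus at most $C\eps^{-2}I_{j+1}$. This proves (\ref{rec}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $S=\|X-x\|_p^p$, $\chi\in C_c^\infty(\R)$ and $m\ge1$. Choose $N$ with $s_1+\dots+s_N\ge3m$. For $|\tau|\ge1$ put $\delta=|\tau|^{-1/(16q)}$. Write $f_n=f_n^\delta+r_n$, where $f_n^\delta$ is the convolution of $f_n$ with a fixed smooth compactly supported probability density rescaled to width $\delta$. For $n\le N$ and $l\le m$,
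$$
\|f_n^\delta\|_1=1,\qquad\|(f_n^\delta)^{(l)}\|_\infty\le C\delta^{-1-l},\qquad\|r_n\|_1\le C\delta^{s_n}.
$$
Given $X-\sum_{n\le N}Z_ne_n$, the expectation of $e^{i\tau S}\chi(S)$ is an integral against $\prod_{n\le N}(f_n^\delta+r_n)$. We expand this product into $2^N$ terms.

If a term has fewer than $2m$ factors $f_n^\delta$, the exponents $s_n$ of its factors $r_n$ add up to at least $m$. The term is then $O(\delta^m)$. Otherwise, select $2m$ factors $f^\delta_n$, call their product $u$, and freeze the other variables. Proposition~\ref{p2} is uniform in $v$, and the remaining factors have bounded integrals. So the term is $O(|\tau|^{-m/(4q)}\delta^{-3m})=O(\delta^m)$. Altogether
$$
\big|\EE\,e^{i\tau S}\chi(S)\big|\le C|\tau|^{-m/(16q)} .
$$
As $m$ and $\chi$ are arbitrary, $S$ has a $C^\infty$ density on $\R$. Its distribution function $F$ vanishes on $(-\infty,0)$, so $F$ and all its derivatives are $O(s^k)$ at $0$ for every $k$. Since $\varphi_x(h)=F(h^p)$ for $h\ge0$ and $\varphi_x(h)=0$ for $h<0$, the function $\varphi_x$ is $C^\infty$ on $\R$.
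\end{proof}

\begin{rem}\label{r2}
Suppose that $s=\sum_ns_n<\infty$. Let $Z_n$ have the gamma law of shape $s_n$, which satisfies (\ref{besov}). Let $X=\sum_nZ_ne_n$, with linearly independent unit vectors $e_n$. The variable $Z=\sum_nZ_n$ is gamma of shape $s$ and is independent of $(Z_n/Z)_n$, hence of $X/Z$. A change of variable gives $\PP(Z\le tz)\ge t^s\,\PP(Z\le z)$ for $0<t\le1$. It follows that $\varphi_0(th)\ge t^s\varphi_0(h)$. So this infinite-dimensional process satisfies $(H_0)$, and $\varphi_0$ is not $C^\infty$ at $0$.
\end{rem}

\begin{rem}\label{r3}
In $L^1[0,1]$ take $e_1=1$ and $e_n(t)=2^{-n}\cos(2\pi nt)$ for $n\ge2$. If the $Z_n$ are uniform on $[1,2]$, then $X=\sum_nZ_ne_n\ge0$ and $\|X\|_1=Z_1$, so $\varphi_0$ is not $C^1$. If instead $X=\sum_{n\ge2}G_ne_n$, then $\|X-e_1\|_1=1$ on the event $\{\sup X\le1\}$, which has positive probability. Thus for $p=1$ smoothness can fail at the origin for a non-Gaussian series, and at another centre for a Gaussian one.
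\end{rem}

\section{The $L^1$ norm near zero}\label{s4}

We prove Theorem~\ref{t3}. If $X$ has finite dimension $d$, a change of variables gives $\varphi_0(th)\ge t^d\varphi_0(h)$ for $0<t\le1$, so $(H_0)$ holds. If $(H_0)$ holds, then $\varphi_0$ is bounded below near $0$ by a multiple of a power of $h$ \cite{AF}, so it is not $C^\infty$ on $\R$. It remains to show that $\varphi_0$ is $C^\infty$ when $X$ is infinite-dimensional. For $p>1$ this follows from Theorem~\ref{t2}, applied to a linearly independent subsequence of $(a_n)$.

Let $p=1$. After scaling, $\int|a|\,d\mu<1$. Fix $\chi\in C_c^\infty(\R)$ and $m\ge1$. As in the previous section, it is enough to prove
\begin{equation}\label{goal}
\big|\EE\,e^{i\tau\|X\|_1}\chi(\|X\|_1)\big|\le C|\tau|^{-m/40},\qquad|\tau|\ge1 .
\end{equation}
Choose a subspace $E_0\subset\ell^2$ of dimension $2m$ and $c_0>0$ such that $\|\la a,y\ra\|_1\ge2c_0|y|$ on $E_0$. All constants below depend only on $m$, $\chi$ and $c_0$. We can therefore approximate $a$ in $L^1(\mu;\ell^2)$ by simple functions and assume that $\|X\|_1=g(G)$. Here $G$ is standard normal in a finite-dimensional Euclidean space $\mathcal H\supset E_0$, and for finitely many non-zero vectors $\mathbf a_k\in\mathcal H$,
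$$
g(y)=\sum_k|\la\mathbf a_k,y\ra|,\qquad\sum_k|\mathbf a_k|\le1,\qquad g(y)\ge c_0|y|\ \text{ on }E_0 .
$$
Put $\xi(y)=\sum_k\sgn\la\mathbf a_k,y\ra\,\mathbf a_k$, with $\sgn0=0$. Then $\la\xi(y),y\ra=g(y)$, and $\la\xi(y),y'\ra\le g(y')$ for all $y'$. The next estimate replaces the strict convexity (\ref{mono}).

\begin{prop}\label{p3}
Let $W\subset\mathcal H$ be a linear subspace of codimension at most $m$, and let $Y$ be standard normal in $W$. For $0<\eps\le1$,
$$
\PP\big(|\Pi_W\xi(Y)|\le2\eps\big)\le C\eps^{m/10}.
$$
\end{prop}

\begin{proof}
We may assume that $\eps$ is small. The quadratic form $Q(y)=\sum_k\la\mathbf a_k,y\ra^2/|\mathbf a_k|$ has trace at most $1$, and $g^2\le Q$ by the Cauchy--Schwarz inequality. Let $E$ be spanned by $E_0\cap W$ and by the eigenvectors of $Q|_W$ with eigenvalue larger than $\eps^{1/2}$. Then $\dim E\le2m+\eps^{-1/2}$, and $g(y')\le\eps^{1/4}|y'|$ on $E'=W\cap E^\perp$. Write $Y=y+y'$ with independent components $y\in E$ and $y'\in E'$.

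The space $E_0\cap W$ has dimension between $m$ and $2m$. On each of its translates the set $\{g\le\eps^{1/10}\}$ has diameter at most $2\eps^{1/10}/c_0$. Also $\EE e^{|y|^2/4}=2^{\dim E/2}$. Hence, outside an event of probability at most $C\eps^{m/10}$,
$$
g(y)\ge\eps^{1/10}\qquad\text{and}\qquad|y|\le\eps^{-1/2}.
$$
Fix such a $y$ and consider $\Delta(y')=g(y+y')-g(y')$. We have $\Delta(y')\le\la\xi(Y),y\ra$, so $\Delta(y')\le2\eps^{1/2}$ on the event of the statement.

For $\sigma>0$, the even function $z\mapsto\EE|z+\sigma G_1|$ has second derivative at least $c/\sigma$ on $[-\sigma,\sigma]$ and is convex. Therefore $\EE|z+\sigma G_1|-\EE|\sigma G_1|\ge cz^2/(|z|+\sigma)$, which also holds for $\sigma=0$ and $z\neq0$. Summing over $k$ and using the Cauchy--Schwarz inequality, we get
$$
\EE\Delta(y')\ge c\sum_k\frac{\la\mathbf a_k,y\ra^2}{|\la\mathbf a_k,y\ra|+|\mathbf a_k|}\ge c\,\frac{g(y)^2}{g(y)+1}\ge\frac c2\,\eps^{1/5}.
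$$
Finally $\Delta$ is $2\eps^{1/4}$-Lipschitz on $E'$. Gaussian concentration gives $\PP(\Delta(y')\le2\eps^{1/2})\le\exp(-c'\eps^{-1/10})$ for small $\eps$.
\end{proof}

\begin{proof}[Proof of (\ref{goal})]
Put $\eps=|\tau|^{-1/4}$. Amplitudes are now functions $A(r,\xi)$ on $\R\times\mathcal H$ that vanish for $r\notin\operatorname{supp}\chi$, with the norms (\ref{norm}). For a linear subspace $W$ and $Y$ standard normal in $W$, let
$$
J(W,A)=\EE\,e^{i\tau g(Y)}A\big(g(Y),\xi(Y)\big).
$$
Let $I_j$ be the supremum of $|J(W,A)|$ over all $W$ of codimension at most $j$ and all $A$ with $[A]_{m-j}\le1$. Thus $I_m\le1$.

Take such $W$ and $A$ with $j<m$, and define $\omega$ and $B$ by (\ref{field}). As (\ref{norm}) uses operator norms, the bound $[B]_{m-j}\le C/\eps$ does not depend on $\dim\mathcal H$. By Proposition~\ref{p3}, $|J(W,(1-\omega)A)|\le C\eps^{m/10}$.

The distinct hyperplanes $W'$ of $W$ of the form $W\cap\mathbf a_k^\perp$ cut $W$ into open cones. On each cone $\xi$ is constant, and $g$ is linear with gradient $\Pi_W\xi$. For each $W'$ choose a unit normal $w\in W$ and put
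$$
d_{W'}=\sum_{\mathbf a_k\perp W'}\sgn\la\mathbf a_k,w\ra\,\mathbf a_k .
$$
At almost every $y\in W'$, the one-sided limits of $\xi$ are $\xi(y)\pm d_{W'}$. Each $\mathbf a_k$ contributes to at most one $d_{W'}$, so $\sum_{W'}|d_{W'}|\le1$.

Apply the divergence theorem on each cone to the field $e^{i\tau g}B(g,\xi)e^{-|y|^2/2}$, and add up. Using $\la\xi(y),y\ra=g(y)$, we obtain
$$
-i\tau\,J(W,\omega A)=J(W,A_0)+\frac1{\sqrt{2\pi}}\sum_{W'}J(W',A_{W'}),
$$
where
$$
A_0=\omega\,\partial_rA-\frac{r\,\omega A}{|\Pi_W\xi|^2},\qquad
A_{W'}=\big\la B(r,\xi+d_{W'})-B(r,\xi-d_{W'}),w\big\ra .
$$
These amplitudes satisfy $[A_0]_{m-j-1}\le C\eps^{-2}$ and $[A_{W'}]_{m-j-1}\le C\eps^{-2}|d_{W'}|$. Consequently
$$
I_j\le C\eps^{m/10}+C|\tau|^{-1/2}I_{j+1},\qquad0\le j<m .
$$
Hence $I_0\le C|\tau|^{-m/40}$. Taking $W=\mathcal H$ and $A=\chi(r)$ gives (\ref{goal}), and Theorem~\ref{t3} is proved.
\end{proof}

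\end{document}
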